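# Sharp information based complexity of approximating high dimensional sparse functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many point queries a randomized algorithm needs to approximate, with uniform error $\varepsilon$, an $\alpha$-Hölder function that depends on $s$ unknown variables out of $d$. Han and Yuan proved the bound $O(\varepsilon^{-s/\alpha}+\log d)$ and left open whether its second term is optimal. We show that it never is, and that the true rate changes at Lipschitz smoothness. For $\alpha\ge1$ the complexity has order $\varepsilon^{-s/\alpha}$, whatever the dimension. For $\alpha<1$ it has order $\varepsilon^{-s/\alpha}+\log d/\log\log d$, and at every fixed accuracy $\varepsilon<1/2$ it equals $(s+o(1))\log d/\log\log d$. We also determine the deterministic complexity for $s=1$.

**Keywords:** Information based complexity; Randomized algorithms; Sparsity; Hölder smoothness; Lower bounds

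## 1. Introduction

Smoothness alone does not allow a function of many variables to be recovered from a moderate number of its values. The situation improves if only a few variables matter. An algorithm then has two tasks: finding the relevant variables, and approximating a low dimensional function. The cost of the second task is classical. This paper determines how much the first one adds.

We work in the setting of Han and Yuan [8], which goes back to DeVore, Petrova and Wojtaszczyk [4] and Wojtaszczyk [12]. Let $\alpha=\alpha_0+\alpha_1$, with $\alpha_0\ge0$ an integer and $0<\alpha_1\le1$. The class $\mathcal H^\alpha([0,1]^d)$ consists of the $\alpha_0$ times continuously differentiable functions satisfying
$$|D^{(l)}f(x)-D^{(l)}f(y)|\le\|x-y\|_\infty^{\alpha_1}\qquad\text{whenever } l_1+\dots+l_d=\alpha_0 .$$
Let $\operatorname{supp}(f)\subseteq[d]=\{1,\dots,d\}$ be the set of coordinates on which $f$ depends, and put
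$$\mathcal F_{\alpha,d,s}=\{f\in\mathcal H^\alpha([0,1]^d):|\operatorname{supp}(f)|\le s\}.$$

### 1.1. Information based complexity

A deterministic algorithm obtains the exact values of $f$ at $n$ points, each of which may depend on the earlier answers. It then returns a continuous function $\tilde f$. A randomized algorithm is a random choice of such an algorithm, under the usual measurability assumptions. It is *nonadaptive* if its query points do not depend on the answers.

For a class $\mathcal F$, let $n^{\rm det}_\varepsilon(\mathcal F)$ be the least $n$ for which a deterministic algorithm achieves $\|\tilde f-f\|_\infty\le\varepsilon$ for all $f\in\mathcal F$. Let $n^{\rm ran}_\varepsilon(\mathcal F;\delta)$ be the least $n$ for which a randomized algorithm does so with probability at least $1-\delta$ for each $f\in\mathcal F$. These are the quantities labelled APP in [8].

Throughout, $\alpha>0$, $s\in\mathbb N$, $\delta\in(0,1)$ and $\varepsilon_0\in(0,1/2)$ are arbitrary but fixed. Implicit constants depend only on these four numbers. We take $0<\varepsilon\le\varepsilon_0$ and $d\ge\max\{s,3\}$, and write
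$$\lambda_d=\frac{\log d}{\log\log d}.$$
Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $\varepsilon$.

We use two classical facts; see [9] and [8, Section 3].

**(F1)** For fixed $k$ and $0<\eta\le1$, piecewise polynomial interpolation on a grid of $O(\eta^{-k/\alpha})$ points gives a continuous approximation, with uniform error at most $\eta$, to every member of $\mathcal H^\alpha([0,1]^k)$.

**(F2)** $n^{\rm det}_\varepsilon(\mathcal F_{\alpha,d,s})\ge n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s};\delta)\gtrsim\varepsilon^{-s/\alpha}$.

To see (F2) for small $\varepsilon$, take on the order of $\varepsilon^{-s/\alpha}$ disjoint bumps of height $3\varepsilon$ in the first $s$ variables. A deterministic algorithm is accurate on at most $n+1$ of them, and averaging gives the claim. For $\varepsilon$ bounded below, (F2) only says that at least one query is needed.

### 1.2. Summary of results

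Han and Yuan showed that randomized optimization over $\mathcal F_{\alpha,d,s}$ has complexity of order $\varepsilon^{-s/\alpha}$. For approximation, they proved the following.

**Theorem 1** ([8, Theorem 3]). *We have*
$$n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s};\delta)=O(\varepsilon^{-s/\alpha}+\log d).$$
*In particular, the complexity has order $\varepsilon^{-s/\alpha}$ if $\varepsilon=O((\log d)^{-\alpha/s})$.*

They left open whether this bound is optimal at lower precision [8, end of Section 3]. Our main result gives the order of the complexity for all $d$ and $\varepsilon$.

**Theorem 2.** *We have*
$$n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s};\delta)\asymp
\begin{cases}\varepsilon^{-s/\alpha},&\alpha\ge1,\\[2pt]
\varepsilon^{-s/\alpha}+\dfrac{\log d}{\log\log d},&0<\alpha<1.\end{cases}$$
*For $\alpha\ge1$, a nonadaptive algorithm attains this rate.*

Thus for $\alpha\ge1$ the high precision assumption of Theorem 1 can be dropped, and approximation has the same order of complexity as optimization. For $\alpha<1$, approximation is strictly harder in high dimensions. In that case we also find the leading constant.

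**Theorem 3.** *If $0<\alpha<1$, then*
$$(s-o(1))\lambda_d\le n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s};\delta)\le(s+o(1))\lambda_d+O(\varepsilon^{-s/\alpha}).$$

The threshold $1/2$ for $\varepsilon_0$ cannot be raised. For $\alpha\le1$ every function in the class has oscillation at most one. Any fixed error above $1/2$ is therefore achieved by a constant, which can be found by optimization.

Our methods also settle the deterministic problem with one relevant variable.

**Theorem 4.** *We have*
$$n^{\rm det}_\varepsilon(\mathcal F_{\alpha,d,1})\asymp
\begin{cases}\varepsilon^{-1/\alpha},&\alpha>1,\\
\varepsilon^{-1/\alpha}+\lambda_d,&0<\alpha\le1.\end{cases}$$
*If $\alpha\le1$ and $\varepsilon^{-1/\alpha}=o(\lambda_d)$, then $n^{\rm det}_\varepsilon(\mathcal F_{\alpha,d,1})=(1+o(1))\lambda_d$.*

The value $\alpha=1$ falls on different sides in Theorems 2 and 4. For $s=1$, it is the only smoothness at which randomization changes the order of the complexity. Theorem 4 also corrects a boundary case in [8]. Theorem 2 there states the deterministic lower bound $\Omega(\varepsilon^{-s/\alpha}+\varepsilon^{-(s-1)/\alpha}\log d)$ for every $s$. Its proof covers $s\ge2$, and the bound fails for $s=1$.

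Several ideas in our upper bounds come from earlier work. Partitions of the coordinates were used in [4], and random partitions in [8]. Cohen, Daubechies, DeVore, Kerkyacharian and Picard [3] recover ridge functions by bisecting to a point of large slope and taking finite differences there. We follow this plan in Lemma 2 for $\alpha>1$. Finite differences at random points appear in [6,10], and Tyagi and Vybíral [11] treat additive models with Hölder components. These three papers make nondegeneracy assumptions, and their bounds grow with $d$. Foucart [7] studies sparse linear, quadratic and monotone functions. Reading an index from the ratio of two linear measurements is the simplest case of Prony's method. Our use of a random scale at $\alpha=1$ rests on the principle of quantitative differentiation [2,5].

Section 2 treats one relevant variable and proves Theorem 4. Section 3 proves Theorems 2 and 3. Section 4 extends Theorem 2 to additive and finite order models, and Section 5 discusses the scope of the results.

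## 2. Optimal algorithms for one relevant variable

In this section the unknown function is $\varphi(x)=g(x_j)$, with $g\in\mathcal H^\alpha([0,1])$ and $j\in[d]$. Writing $\mathbf 1=(1,\dots,1)$, we have $g(t)=\varphi(t\mathbf 1)$. So $g$ can be evaluated without knowing $j$. Put $\operatorname{osc}g=\max g-\min g$, and let $\kappa\in(0,1]$.

### 2.1. Deterministic algorithms

By (F1), $O(\kappa^{-1/\alpha})$ queries give a function $P$ with $\|P-g\|_\infty\le\kappa/8$. We say that $\varphi$ *passes the range test* if $\operatorname{osc}P\ge3\kappa/4$. It passes whenever $\operatorname{osc}g\ge\kappa$. If it passes, the extremal points of $P$ give $a<b$ with
$$|g(b)-g(a)|\ge\kappa/2.\tag{1}$$

It remains to find $j$. Suppose that we know numbers $U,V$ with
$$|U|\ge\frac\kappa4\qquad\text{and}\qquad\Big|V-\frac jd\,U\Big|\le\frac{\kappa}{10d}.\tag{2}$$
Then $|dV/U-j|\le2/5$, so $j$ is the integer nearest to $dV/U$. We obtain such numbers from differences along $\mathbf 1$ and along
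$$v=(1/d,2/d,\dots,d/d).$$

**Lemma 1.** *Let $\alpha>1$ and $t\in[0,1]$. With $2\alpha_0+1$ nonadaptive queries one can compute $U,V$ such that*
$$|U-g'(t)|\le\frac\kappa{20d},\qquad\Big|V-\frac jd\,g'(t)\Big|\le\frac\kappa{20d}.$$
*Hence the second condition in (2) always holds, and the first holds if $|g'(t)|\ge\kappa/2$.*

**Proof.** Choose $c_0,\dots,c_{\alpha_0}$ so that $\sum_mc_mp(m)=p'(0)$ for all polynomials $p$ of degree at most $\alpha_0$. Let $0<|\ell|\le1/(2\alpha_0)$, with $\ell>0$ if $t\le1/2$ and $\ell<0$ otherwise. Put
$$U=\frac1\ell\sum_{m=0}^{\alpha_0}c_m\varphi(t\mathbf 1+m\ell\mathbf 1),\qquad
V=\frac1\ell\sum_{m=0}^{\alpha_0}c_m\varphi(t\mathbf 1+m\ell v).$$
By Taylor's formula, uniformly in $z\in[0,1]$,
$$\frac1\ell\sum_mc_m\,g(t+m\ell z)=z\,g'(t)+O(|\ell|^{\alpha-1}).$$
Apply this with $z=1$ and $z=j/d$, and take $|\ell|$ small enough in terms of $\kappa/d$. □

For $\alpha\le1$ we instead collect $m$ points at which $g$ takes distinct values. A single query can then reveal a digit of $j-1$ in base $m$.

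**Lemma 2.** *Given $a<b$ satisfying (1), the index $j$ can be found deterministically. The number of queries is $O(\log(2/\kappa))$ if $\alpha>1$, and at most $(1+o(1))\lambda_d+O(\log(2/\kappa))$ if $\alpha\le1$.*

**Proof.** Let $\alpha>1$. Bisect $[a,b]$ repeatedly, keeping a half on which $g$ has the larger absolute increment. The absolute slope of the chord stays at least $\kappa/2$. On the final interval $J$, interpolate $g$ by a polynomial $p$ of degree at most $\alpha_0$, using equally spaced nodes that include the endpoints. Taylor's formula and scaling give
$$\sup_J|p'-g'|\le C|J|^{\alpha-1}.$$
This is at most $\kappa/4$ after $O(\log(2/\kappa))$ bisections. By the mean value theorem, the known polynomial $p$ has a point $t\in J$ with $|p'(t)|\ge\kappa/2$. There $|g'(t)|\ge\kappa/4$. Lemma 1 and (2), with $\kappa/2$ in place of $\kappa$, now give $j$.

Let $\alpha\le1$. By symmetry we may assume $g(a)<g(b)$. We maintain an interval $[a,b]$ and numbers $y^-,y^+$ with
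$$g(a)\le y^-<y^+\le g(b),$$
starting from $y^-=g(a)$ and $y^+=g(b)$. In each step, evaluate $y=g(t)$ at the midpoint $t$ of $[a,b]$.

- If $y\le y^-$, replace $a$ by $t$.
- If $y\ge y^+$, replace $b$ by $t$.
- Otherwise *record* $t$. If $y\le(y^-+y^+)/2$, replace $(a,y^-)$ by $(t,y)$. If not, replace $(b,y^+)$ by $(t,y)$.

The value at a recorded point lies in the current interval $(y^-,y^+)$ and in none of the later ones. The recorded values are therefore distinct. If $k$ points have been recorded after $q$ steps, then
$$2^{-k}\kappa/2\le y^+-y^-\le(b-a)^\alpha\le2^{-\alpha q}.$$
So $\lceil(m+\log_2(2/\kappa))/\alpha\rceil$ steps produce points $t_0,\dots,t_{m-1}$ with distinct, known values.

Write $i-1$ in base $m$ for each $i\in[d]$. For each of the $\lceil\log d/\log m\rceil$ digit positions, query the point whose $i$th coordinate is $t_e$, where $e$ is the digit of $i-1$ in that position. The answers determine all digits of $j-1$. Finally take $m=1+\lceil\log d/(\log\log d)^2\rceil$. Then $m=o(\lambda_d)$ and $\log m=(1-o(1))\log\log d$. □

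The upper bounds in Theorem 4 follow. Run the range test with $\kappa=\varepsilon$. If it fails, return the constant $g(0)$. Otherwise find $j$ and return $P(x_j)$. In view of (F2), the next proposition completes the proof of that theorem.

**Proposition 1.** *If $\alpha\le1$, then $n^{\rm det}_\varepsilon(\mathcal F_{\alpha,d,1})\ge(1-o(1))\lambda_d$.*

**Proof.** Fix an integer $K\ge1$ with $c:=e^{-1/K}>2\varepsilon_0$. Consider a deterministic algorithm with $n\ge1$ queries and error at most $\varepsilon$. For each $j\in[d]$ we construct a 1-Lipschitz function of $x_j$ while the algorithm runs. We then show that these $d$ functions produce few answer sequences.

*Construction.* Fix $j$. We define continuous nondecreasing functions $g_0,\dots,g_n$ with $g_k(0)=0$ and $g_k(1)=c$. Each $g_k$ has a list of *ramps*. These are closed intervals with disjoint interiors on which $g_k$ is affine and strictly increasing. Outside the ramps, $g_k$ is locally constant. Every ramp has a birth time. Initially $g_0(t)=ct$, with the single ramp $[0,1]$ born at time $0$.

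Let $t$ be the $j$th coordinate of the $k$th query.

(a) If $t$ is not interior to a ramp, put $g_k=g_{k-1}$.

(b) Suppose $t$ is interior to a ramp $I$ with birth time $\tau$ and image $[y^-,y^+]$. Put
$$r=\Big\lceil\frac{Kn}{k-\tau}\Big\rceil .$$
Cut $I$ into $r+1$ equal closed pieces, numbered $0,\dots,r$ from the left, and choose a piece $i$ containing $t$. On this piece let $g_k$ equal $y^-+i(y^+-y^-)/r$. On every other piece let it rise linearly by $(y^+-y^-)/r$. Outside $I$ let $g_k=g_{k-1}$. The pieces to the left of piece $i$, and those to its right, form at most two new ramps. They replace $I$ and have birth time $k$.

In both cases we answer $g_k(t)$. The point $t$ is not interior to any ramp from now on, so $g_n(t)=g_k(t)$. Thus the answers are exactly those produced by $\varphi_j(x)=g_n(x_j)$.

*The Lipschitz constant.* Step (b) multiplies the slope by
$$1+1/r\le\exp\big((k-\tau)/(Kn)\big).$$
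Along the ancestors of any ramp, the differences $k-\tau$ add up to at most $n$. All slopes are therefore at most $ce^{1/K}=1$. Hence $\varphi_j\in\mathcal F_{1,d,1}\subseteq\mathcal F_{\alpha,d,1}$.

*Counting.* Let the *state* be the ordered list of the images and birth times of the ramps. The initial state does not depend on $j$. In case (a), the state is unchanged, and the answer is one of at most $n+1$ endpoints of images. In case (b), the answer and the next state are determined by the current state, the position of $I$ in the list, and $i$. At most two ramps have any given age $a=k-\tau$. So from each state at each time, the number of possible pairs of an answer and a next state is at most
$$n+1+2\sum_{a=1}^n\Big(\frac{Kn}a+2\Big)\le Cn\log(en).$$
It follows that $\varphi_1,\dots,\varphi_d$ produce at most $(Cn\log(en))^n$ answer sequences.

At the $j$th unit vector, $\varphi_j$ equals $c>2\varepsilon$ and every other $\varphi_{j'}$ vanishes. The $d$ answer sequences must therefore be distinct, and $n\log(Cn\log(en))\ge\log d$. If $n\le\lambda_d$, then $\log(Cn\log(en))\le\log\log d+O(1)$, and the claim follows. □

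### 2.2. Randomized algorithms

The functions just constructed are flat near every query point, at scales chosen in response to the algorithm. A randomized algorithm can avoid this by keeping its scale unpredictable. To treat all $\alpha\ge1$ together, we first need a standard type of estimate for level sets.

**Lemma 3.** *Let $\beta>0$ and $F\in\mathcal H^\beta([0,1]^k)$, with $H=\|F\|_\infty>0$. The set $\{|F|\ge H/2\}$ has volume at least $c\min(1,H)^{k/\beta}$, where $c>0$ depends only on $\beta$ and $k$.*

**Proof.** Let $|F(x^*)|=H$, and let $p$ be the Taylor polynomial of $F$ at $x^*$ of degree $\lceil\beta\rceil-1$. Then $|F(x)-p(x)|\le C\|x-x^*\|_\infty^\beta$ for a constant $C\ge1$. Take a cube $Q\subseteq[0,1]^k$ containing $x^*$, with side
$$\rho=\big(\min(1,H)/(4C)\big)^{1/\beta}.$$
On $Q$ we have $|F-p|\le H/4$, and so $|p|\le2H$. By scaling and the equivalence of norms on polynomials of bounded degree, $p$ is Lipschitz on $Q$ with constant $C'H/\rho$ in the maximum norm, for some $C'\ge1$. On a subcube of side $\rho/(4C')$ containing $x^*$, we get $|p|\ge3H/4$ and $|F|\ge H/2$. □

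**Lemma 4.** *Let $\alpha\ge1$ and $\eta\in(0,1)$. There is a nonadaptive randomized procedure, called a probe, that makes $O(1)$ queries and either reports an integer or stays silent. It has the following properties.*

1. *If $g$ is constant, it stays silent.*
2. *It reports an integer other than $j$ with probability at most $\eta$.*
3. *If $\operatorname{osc}g\ge\kappa$, it makes a report with probability at least $c\kappa^{1/\alpha}$.*

*The number of queries and the constant $c>0$ depend only on $\alpha$.*

**Proof.** The probe computes two numbers $U,V$. If $|U|\ge\kappa/4$, it reports the integer nearest to $dV/U$. Otherwise it stays silent.

*The case $\alpha>1$.* Apply Lemma 1 at a uniformly distributed point $t$. Properties 1 and 2 follow from that lemma and (2). For property 3, let $\mu$ be the measure of $\{|g'|\ge\kappa/2\}$, and let $H=\|g'\|_\infty\ge\kappa$. Since $\kappa\le\int|g'|\le\kappa/2+H\mu$, and by Lemma 3 applied to $g'$,
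$$\mu\ge\frac\kappa{2H}\qquad\text{and}\qquad\mu\gtrsim\min(1,H)^{1/(\alpha-1)}.$$
Use the first bound if $H\le\kappa^{1-1/\alpha}$ and the second otherwise. In both cases $\mu\gtrsim\kappa^{1/\alpha}$.

*The case $\alpha=1$.* Choose integers $k_0$ and $K$ with $d^{-k_0}\le\kappa/2$ and $K\ge100d^2/(\eta\kappa^2)$. Draw $k$ uniformly from $\{k_0,\dots,k_0+K-1\}$ and put $\ell=d^{-k}$. Then draw $a$ uniformly from $\{0,\ell,\dots,1-\ell\}$. Three queries give
$$U=\frac{\varphi(a\mathbf 1+\ell\mathbf 1)-\varphi(a\mathbf 1)}\ell,\qquad
V=\frac{\varphi(a\mathbf 1+\ell v)-\varphi(a\mathbf 1)}\ell .$$
Property 1 is clear.

Let $\sigma_1,\dots,\sigma_d$ be the slopes of the chords of $g$ over the $d$ equal parts of $[a,a+\ell]$. Then $U=d^{-1}\sum_{i\le d}\sigma_i$ and $V=d^{-1}\sum_{i\le j}\sigma_i$. By the Cauchy–Schwarz inequality,
$$\Big(V-\frac jdU\Big)^2\le\frac1d\sum_{i=1}^d(\sigma_i-U)^2=\frac1d\sum_{i=1}^d\sigma_i^2-U^2 .$$
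Let $E_k$ be the mean squared chord slope over the partition of $[0,1]$ into $d^k$ equal parts. Given $k$, the right side above has expectation $E_{k+1}-E_k$. Since $g$ is 1-Lipschitz, $0\le E_k\le1$. Averaging over $k$ gives
$$\mathbb E\Big(V-\frac jdU\Big)^2\le\frac{E_{k_0+K}-E_{k_0}}K\le\frac1K .$$
By Markov's inequality, the second condition in (2) fails with probability at most $\eta$. This proves property 2.

Finally, suppose $\operatorname{osc}g\ge\kappa$. For every $k\ge k_0$,
$$\mathbb E\big(|U|\,\big|\,k\big)=\sum_{i=1}^{d^k}|g(i\ell)-g((i-1)\ell)|\ge\operatorname{osc}g-\ell\ge\kappa/2 .$$
As $|U|\le1$, it follows that $\mathbb P\{|U|\ge\kappa/4\}\ge\kappa/4$. □

## 3. Optimal algorithms for general sparsity

### 3.1. Upper bounds

Let $f\in\mathcal F_{\alpha,d,s}$ and set $\kappa=\varepsilon/(4s)$. Call $j$ *influential* if $|f(x)-f(y)|>2\kappa$ for some $x,y$ that differ only in coordinate $j$. Call $A$ *admissible* if $A\subseteq\operatorname{supp}(f)$ and $A$ contains all influential coordinates. For admissible $A$, changing one coordinate at a time shows that
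$$x_A=y_A\quad\Longrightarrow\quad|f(x)-f(y)|\le2s\kappa=\varepsilon/2.\tag{3}$$

The sampling scheme of [8] reduces approximation to finding an admissible set.

**Lemma 5.** *There is a random set of $O(\varepsilon^{-s/\alpha})$ points, chosen independently of $f$, with the following property. With probability at least $1-\delta/3$, the values of $f$ at these points, together with any admissible set, determine an approximation with error at most $\varepsilon$.*

**Proof.** A uniformly random map $h:[d]\to[s]$ is injective on $\operatorname{supp}(f)$ with probability at least $s!/s^s$. Draw a constant number of independent maps, so that one of them is injective there with probability at least $1-\delta/3$.

For each map let $Q_h(z)=(z_{h(1)},\dots,z_{h(d)})$. By the chain rule, $s^{-\alpha_0}f\circ Q_h\in\mathcal H^\alpha([0,1]^s)$. So (F1) gives $P_h$ with $\|P_h-f\circ Q_h\|_\infty\le\varepsilon/2$, using $O(\varepsilon^{-s/\alpha})$ queries.

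Given an admissible $A$, select a map $h$ that is injective on $A$. Define $z(x)\in[0,1]^s$ by $z(x)_{h(j)}=x_j$ for $j\in A$, with all other entries zero. Then $Q_h(z(x))$ agrees with $x$ on $A$. By (3), $\tilde f(x)=P_h(z(x))$ has error at most $\varepsilon$. □

To find an admissible set, we pass to functions with one relevant variable. Let $M=\lceil3s^2/\delta\rceil$ and draw a uniformly random map $\pi:[d]\to[M]$. Independently draw uniform points $X^1,\dots,X^N\in[0,1]^d$. For $i\in[M]$ and $k\in[N]$, define the *section* $\varphi_{i,k}(x)=f(y)$, where
$$y_l=\begin{cases}x_l,&\pi(l)=i,\\X^k_l,&\pi(l)\ne i.\end{cases}$$
Every section is supported in $\operatorname{supp}(f)$.

**Lemma 6.** *For a suitable $N=O(\kappa^{-(s-1)/\alpha})$, the following holds with probability at least $1-\delta/3$. Every section belongs to $\mathcal F_{\alpha,d,1}$, and for each influential $j$ some section has the form $g(x_j)$ with $\operatorname{osc}g\ge\kappa$.*

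**Proof.** The map $\pi$ fails to be injective on $\operatorname{supp}(f)$ with probability at most $s^2/(2M)\le\delta/6$. If it is injective, every section belongs to $\mathcal F_{\alpha,d,1}$.

Let $j$ be influential, and let $w$ denote the other variables in $\operatorname{supp}(f)$. For some values $a,b$ of $x_j$, the function
$$F(w)=\tfrac12\big(f(b,w)-f(a,w)\big)$$
belongs to $\mathcal H^\alpha$ and has uniform norm greater than $\kappa$. By Lemma 3, a uniform $w$ satisfies $2|F(w)|\ge\kappa$ with probability at least $c\kappa^{(s-1)/\alpha}$. (If there are no other variables, the probability is one.) For $N=\lceil C\kappa^{-(s-1)/\alpha}\rceil$ with $C$ large, some $X^k$ has this property except with probability $\delta/(6s)$. The section $\varphi_{\pi(j),k}$ is then as required. A union bound over $j$ completes the proof. □

These ingredients give the following algorithm.

> **Algorithm 1. Approximation of a sparse function**
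>
> **Input:** $d,s,\alpha,\varepsilon,\delta$.
>
> 1. Set $\kappa=\varepsilon/(4s)$ and draw the $MN$ sections.
> 2. If $\alpha\ge1$, run $R=\lceil C\kappa^{-1/\alpha}\rceil$ independent probes on each section, with $\eta=\delta/(6MNR)$. Let $A$ be the set of reported integers.
> 3. If $\alpha<1$, run the range test on each section. For each $i\in[M]$ such that some $\varphi_{i,k}$ passes, apply Lemma 2 to one such section. Let $A$ be the set of indices found.
> 4. Return the approximation of Lemma 5 for $A$. If any step cannot be completed, return zero.

**Proof of the upper bounds in Theorems 2 and 3.** Condition on sections for which the conclusion of Lemma 6 holds.

Suppose $\alpha\ge1$. The probability that some probe reports a wrong index is at most $\delta/6$. If $C$ is large enough, then except with probability $\delta/6$ a report is made on the section that Lemma 6 supplies for each influential coordinate. Constant sections produce no reports. So $A$ is admissible except with probability $\delta/3$. The number of queries is
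$$O(MNR)+O(\varepsilon^{-s/\alpha})=O(\varepsilon^{-s/\alpha}),$$
and all query points can be drawn in advance.

Suppose $\alpha<1$. The range test and Lemma 2 show that $A$ is admissible. The tests cost $O(MN\kappa^{-1/\alpha})=O(\varepsilon^{-s/\alpha})$ queries. Constant sections never pass, so on every run Lemma 2 is used at most $s$ times. The total cost is at most $O(\varepsilon^{-s/\alpha})+(s+o(1))\lambda_d$.

In both cases, adding the failure probabilities of Lemmas 5 and 6 gives a total of at most $\delta$. □

### 3.2. Lower bounds

By (F2), the next proposition completes the proofs of Theorems 2 and 3.

**Proposition 2.** *If $0<\alpha<1$, then $n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s};\delta)\ge(s-o(1))\lambda_d$.*

One real answer can carry arbitrarily much information, so counting the possible supports is not enough. We use Bakhvalov's method [1] of averaging over a random input. The input is built from the distribution function of a random Cantor measure. Its observed values are indexed by the nodes of a tree, and an algorithm discovers only a bounded number of new nodes per query on average.

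**Proof.** *Step 1: a random staircase.* Let $r\ge2$ be an integer, to be fixed in Step 2. Attach independent fair bits $\xi_w$ to the nonempty finite words $w$ over $\{0,\dots,r-1\}$. Put $I_\emptyset=[0,1)$. Given $I_w$, cut it into $r$ equal half-open intervals $J_{w0},\dots,J_{w(r-1)}$, numbered from the left. Let $I_{wi}$ be the left half of $J_{wi}$ if $\xi_{wi}=0$ and the right half otherwise, again half-open. At level $k$ there are $r^k$ intervals $I_w$, each of length $(2r)^{-k}$.

Let $G_k$ be the distribution function of the measure that spreads mass $r^{-k}$ uniformly over each interval $I_w$ of level $k$. It is $2^k$-Lipschitz. For $l\ge k$, the function $G_l$ agrees with $G_k$ outside these intervals, and $\|G_l-G_k\|_\infty\le r^{-k}$. Hence $G_k$ converges uniformly to a continuous nondecreasing function $G$, with $G(0)=0$ and $G(1)=1$.

*Step 2: smoothness.* Let $u=|t-t'|\in(0,1)$, and choose $k\ge1$ with $(2r)^{-k}\le u<(2r)^{1-k}$. Put $\theta=\log2/\log(2r)$. Then
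$$|G(t)-G(t')|\le2^ku+2r^{-k}\le3\cdot2^ku\le6u^{1-\theta}.\tag{4}$$
Since $G(i/r)=i/r$ for $0\le i\le r$, we also have
$$|G(t)-G(t')|\le u+2/r.\tag{5}$$
Put $u_0=6^{-2/(1-\alpha)}$. Fix $r$ so large that
$$\theta\le\frac{1-\alpha}2\qquad\text{and}\qquad c:=\Big(1+\frac2{ru_0}\Big)^{-1}>2\varepsilon_0 .$$
This is where $\alpha<1$ is used. For $u\le u_0$, the right side of (4) is at most $u^\alpha$. For $u\ge u_0$, the right side of (5) is at most $u^\alpha/c$. So $cG\in\mathcal H^\alpha([0,1])$ for every choice of the bits.

For $S\subseteq[d]$ with $|S|=s$, define
$$f_S(x)=c\,G\Big(\max_{j\in S}x_j\Big)\in\mathcal F_{\alpha,d,s}.$$
At the $i$th unit vector, $f_S$ equals $c$ if $i\in S$ and $0$ otherwise. Since $c>2\varepsilon$, any $\varepsilon$-approximation of $f_S$ determines $S$, by a rule that does not depend on the bits.

*Step 3: few bits are inspected.* To evaluate $G(t)$ for $t<1$, start at the empty word. At a word $w$ with $t\in I_w$, find the $i$ with $t\in J_{wi}$ and inspect $\xi_{wi}$. If $t\in I_{wi}$, continue from $wi$. Otherwise stop at $wi$. If the procedure stops at $w=w_1\cdots w_k$, then $t$ lies in no interval of level $k$. Counting the intervals to its left gives
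$$G(t)=\sum_{i=1}^kw_ir^{-i}+b\,r^{-k},\qquad b\in\{0,1\},\tag{6}$$
where $b=1$ exactly when $t$ lies to the right of $I_w$. The value $G(1)=1$ needs no inspection, and has the form (6) with $w$ empty.

Fix $S$ and a deterministic algorithm with $n\ge1$ queries. Answer its queries to $f_S$ by this procedure. At every moment, the history and the next word to be inspected are functions of the bits inspected so far. A bit inspected for the first time is therefore still fair. It stops the current evaluation with conditional probability $1/2$, because $t$ lies in exactly one half of $J_{wi}$. So each evaluation ends almost surely and inspects at most two new bits in expectation.

Let $T$ consist of the empty word and all words inspected during the run. Then $\mathbb E|T|\le2n+1\le3n$. With $m=\lceil6n/(1-\delta)\rceil$, Markov's inequality gives
$$\mathbb P\{|T|>m\}\le(1-\delta)/2.\tag{7}$$

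*Step 4: few answer sequences occur.* The set $T$ is closed under taking prefixes. There are at most $2^{rm}$ such nonempty sets with at most $m$ words. Indeed, one can list the words in breadth-first order, describe the children of each by $r$ bits, and pad with zeros. Given $T$, formula (6) leaves at most $2m$ possibilities for each answer. So whenever $|T|\le m$, the answer sequence belongs to a set $\mathcal Y$ with
$$|\mathcal Y|\le2^{rm}(2m)^n\le(Cn)^n .$$
The set $\mathcal Y$ depends on neither $S$ nor the bits.

The output of the algorithm is a function of the answer sequence. By Step 2, each sequence in $\mathcal Y$ leads to an $\varepsilon$-approximation for at most one $S$. Now let $S$ be uniform and independent of the bits. By (7), the algorithm succeeds with probability at most
$$\frac{1-\delta}2+(Cn)^n\binom ds^{-1}.$$
By Fubini's theorem, the same bound holds for randomized algorithms. Success with probability at least $1-\delta$ on every input therefore requires
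$$n\log(Cn)\ge\log\binom ds+\log\frac{1-\delta}2\ge s\log d-O(1).$$
If $n\le s\lambda_d$, then $\log(Cn)\le\log\log d+O(1)$, and the proposition follows. □

**Remark.** Adaptivity is necessary to attain this rate. For fixed query points, the level $D_i$ at which the $i$th evaluation stops has mean at most $2$, and the answer is a multiple of $cr^{-D_i}$. Thus $\sum_iD_i\le m$ except with probability $(1-\delta)/2$. On this event there are at most $\binom{m+n}n2^nr^m=e^{O(n)}$ answer sequences. The argument of Step 4 then shows that nonadaptive algorithms need $\Omega(\log d)$ queries when $\alpha<1$.

## 4. General sparse functions

The same transition occurs in the additive and functional ANOVA models of [8, Section 4]. For $1\le r\le s$, let $\mathcal F^{\rm anova}_{\alpha,d,s,r}$ consist of the functions
$$f=\sum_{A\subseteq S,\ |A|\le r}f_A,\qquad|S|\le s,\quad f_A\in\mathcal H^\alpha([0,1]^d),\quad\operatorname{supp}(f_A)\subseteq A.$$
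Additive models are the case $r=1$. Requiring anchored components, as in [8], changes the Hölder constants by a bounded factor. The upper bound obtained there is $O(\varepsilon^{-r/\alpha}+\log d)$.

**Corollary 1.** *We have*
$$n^{\rm ran}_\varepsilon(\mathcal F^{\rm anova}_{\alpha,d,s,r};\delta)\asymp
\begin{cases}\varepsilon^{-r/\alpha},&\alpha\ge1,\\
\varepsilon^{-r/\alpha}+\lambda_d,&0<\alpha<1.\end{cases}$$

**Proof.** The lower bounds follow from Theorem 2, because the class contains $\mathcal F_{\alpha,d,r}$.

For the upper bounds, draw $\pi:[d]\to[M]$ as in Section 3.1. It is injective on $S$ except with probability $\delta/6$. For $B\subseteq[M]$, let $f^B$ be obtained from $f$ by setting the coordinates outside $\pi^{-1}(B)$ to zero. By inclusion–exclusion,
$$f=\sum_{B'\subseteq[M]}\ \sum_{B\subseteq B'}(-1)^{|B'\setminus B|}f^B .$$
If $|B'|>r$, then for each component $f_A$ some element of $B'$ lies outside $\pi(A)$, so the inner sum vanishes. Thus $f$ is a fixed linear combination of the boundedly many functions $f^B$ with $|B|\le r$. When $\pi$ is injective on $S$, each of these satisfies $2^{-s}f^B\in\mathcal F_{\alpha,d,r}$. Apply Theorem 2 to each, with accuracy and failure probability equal to small constant multiples of $\varepsilon$ and $\delta$. □

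## 5. Concluding remarks

Together with the optimization result of [8], Theorem 2 determines the order of the randomized complexity of both problems studied there, uniformly in the dimension and the accuracy. We have not treated deterministic algorithms for $s\ge2$, or the dependence of the implicit constants on $s$ and $\delta$.

As in [8], the oracle returns exact values, and our algorithms make use of this. The step size in Lemma 1 is polynomial in $\varepsilon/d$. For $\alpha=1$, the probe may use steps that are exponentially small in a power of $d/\varepsilon$. Some growth in precision is unavoidable. If each answer carried only $b$ bits, identifying the supports of the functions $\max_{j\in S}x_j$ would require $2^{bn}\ge(1-\delta)\binom ds$. It would be interesting to find the optimal tradeoff between precision and the number of queries, particularly at $\alpha=1$.
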